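# The Value of Re-Pricing in Robust Multiperiod Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust pricing models often fix the entire price path before any demand is observed. We determine for which uncertainty sets this costs nothing in the worst case. The seller has limited capacity, faces price bounds and may refuse sales. Products are substitutes, nominal demand is convex, nominal revenue is concave, realized demand is nonnegative, and the demand shocks lie in a compact convex set. For one resource, additive shocks and one price per period, re-pricing is worthless in every instance if and only if the set is *polymatroidal*: its upward closure is described by submodular budgets on the demand shortfall. Fixed prices with nested booking limits then match the worst-case revenue of a seller who knows the shocks in advance. This covers Thiele's budget on resource consumption. For other sets we bound the loss by an explicit constant per unit of price range. For a class that includes axis-parallel ellipsoids and Bertsimas–Sim sets, this constant is exactly the supremum of the value of re-pricing over all instances and orders of arrival. We also characterize the sets that never require re-pricing under price-independent multiplicative shocks, and in networks under additive shocks.

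## 1 Introduction

A central question in revenue management is how much a seller gains by revising prices as demand unfolds. When the demand distribution is known, Gallego and van Ryzin [14] show that prices computed from a deterministic model are asymptotically optimal; Talluri and van Ryzin [23] survey the subsequent theory. Robust optimization replaces the distribution by an uncertainty set. Any set that couples the time periods makes early demand informative about later demand, so one would expect feedback to improve the worst case.

Thiele [24] proposed to couple the periods through a budget on the amount of resource consumed by the demand shocks. For one resource and additive shocks, she obtained a convex problem in which prices are drawn toward a reference price. Her prices are never revised, and her formulation discards the scenarios in which demand exceeds capacity. This leaves open what revenue can actually be guaranteed, whether a closed-loop policy guarantees more, and whether this budget has any advantage over other uncertainty sets beyond convenience.

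Closed-loop robust pricing has been studied numerically by Adida and Perakis [1], through sampling by Cohen, Lobel and Perakis [11], and through dynamic programming by Chen and Chen [10]. With fixed fares, nested booking limits attain the best competitive ratio when there is no demand information [3] or there are interval bounds [17]. Perakis and Roels [20] optimize booking controls over polyhedral sets, and Golrezaei, Jaillet and Zhou [15] design adaptive protection levels for convex sets.

In adjustable robust optimization, static solutions are known to be optimal under conditions of constraint-wise uncertainty [5, 19]. Bertsimas, Goyal and Lu [7] bound their loss in two-stage packing problems by a measure of nonconvexity. Affine policies are optimal in certain multistage problems over boxes and lattices [8, 16], and Leclère [18] characterizes when they are always exact in two-stage linear problems. To our knowledge, the uncertainty sets for which open-loop prices are optimal have not been identified.

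Our contributions, all under Assumption 2.1 or its multiplicative counterpart, are as follows.

1. For one resource and additive shocks, we attach a constant $\kappa(U)$ to every compact convex uncertainty set $U$. Fixed prices with nested booking limits lose at most $\kappa(U)$ times the price range, compared with the worst case of a clairvoyant seller (Theorem 2.6).

2. In this setting, for any given order of periods with one price each, re-pricing is worthless in every instance if and only if $U$ is polymatroidal (Theorem 2.8). Thiele's single-resource set qualifies. When no upper price bound is binding, her single-product formulation gives the exact closed-loop value (Corollary 2.10).

3. If $U$ has a *neutral scenario*, as axis-parallel ellipsoids and the sets of Bertsimas and Sim [9] do, then $\kappa(U)$ is exactly the supremum of the value of re-pricing per unit of price range, over all instances and orders of arrival. It is also the supremum of the value of a perfect forecast (Theorem 2.9).

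4. Under price-independent multiplicative shocks, with one resource, one price per period and no cross-price effects, only sets with a least element never require re-pricing (Theorem 3.1). In a network with additive shocks and arbitrary order of arrival, the condition is that the set be polymatroidal with budgets that add up across itineraries (Theorem 4.1).

The convex geometry we use is classical: the greedy theorem of Edmonds [12], and the link between submodularity and the Choquet integral (Schmeidler [21]). Schoot Uiterkamp [22] gives a related characterization of submodular polyhedra in deterministic resource allocation.

Section 2 treats one resource with additive uncertainty, Section 3 multiplicative uncertainty, and Section 4 networks. Section 5 concludes.

## 2 Single-Resource Pricing With Additive Uncertainty

### 2.1 The Model

An *item* is a product offered in a given period, and $N=\{1,\dots,n\}$ is the set of items. The assignment of items to periods is the *calendar*. It is *sequential* if each period has one item. For $S\subseteq N$ we write $x(S)=\sum_{j\in S}x_j$, and $x_S$ denotes the vector $x$ with its coordinates outside $S$ set to zero. The vector of ones is $e$.

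The prices lie in a box $P=\prod_j[p_j^{\min},p_j^{\max}]\subset\mathbb R^n_+$, where $p_j^{\min}=p_j^{\max}$ is allowed. The *price range* is $\max_j p_j^{\max}-\min_j p_j^{\min}$. The demand for item $j$ is

$$d_j(p,\delta)=\overline d_j(p)+\delta_j .$$

The scenario $\delta$ belongs to a nonempty compact convex set $U$, and $\overline d_j$ does not depend on the prices of later periods.

**Assumption 2.1 (Demand)** *On $P$:*

*(i) each $\overline d_j$ is continuous, convex, and nondecreasing in the prices of the other items;*

*(ii) the nominal revenue $p'\overline d(p)$ is concave;*

*(iii) $d(p,\delta)\ge 0$ for all $\delta\in U$.*

This covers the additive demand models of [24], provided the price bounds keep demand nonnegative.

Let $F\in\{0,1\}^{m\times n}$ indicate which resources each item uses, and let $C\ge 0$ be the capacities. Until Section 4 there is one resource, so that $F=e'$. If $\delta$ is known, the seller chooses prices $p$ and sales $s$ by solving

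$$J(\delta)=\max\{p's:\ p\in P,\ 0\le s\le d(p,\delta),\ Fs\le C\}.\tag{1}$$

If $\delta$ is unknown, then in each period the seller posts prices, observes that period's demand, and decides how much of it to serve. Unserved demand is lost, and capacity must be respected in every scenario. We compare the suprema of the worst-case revenue over four classes of policies:

- $V^{\rm nest}$: all prices are fixed at the outset, together with a limit for each $u\ge0$ on the total sales at prices at most $u$. Requests are served in turn as far as the limits allow.
- $V^{\rm stat}$: all prices are fixed at the outset, and sales depend arbitrarily on the demand observed so far.
- $V^{\rm dyn}$: prices may also depend on the demand of earlier periods.
- $V^{\rm fore}=\inf_{\delta\in U}J(\delta)$: the scenario is revealed in advance.

Static prices may differ from one period to the next. Clearly

$$V^{\rm nest}\le V^{\rm stat}\le V^{\rm dyn}\le V^{\rm fore}.\tag{2}$$

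We call $V^{\rm dyn}-V^{\rm stat}$ the *value of re-pricing*. Given $U$ and $F$, an *instance* consists of a calendar, price bounds, nominal demands and capacities satisfying Assumption 2.1.

### 2.2 Description of the Uncertainty

Define the *budget* of a set of items $S$ and the *worst-case loss* at prices $p\ge0$ by

$$\Delta(S)=\max_{\delta\in U}\,(-\delta(S)),\qquad L(p)=\max_{\delta\in U}\,(-p'\delta).$$

Let $S_u=\{j:p_j>u\}$. Since $p'x=\int_0^\infty x(S_u)\,du$ for every $x$, the loss $L(p)$ is at most the Choquet integral

$$\widehat L(p)=\int_0^\infty\Delta(S_u)\,du .$$

Equality means that a single scenario exhausts the budgets of all the sets $S_u$. Both $L$ and $\widehat L$ are continuous and positively homogeneous. We set

$$\gamma(p)=\widehat L(p)-L(p),\qquad \kappa(U)=\sup\Big\{\gamma(p):\ p\ge0,\ \max_jp_j-\min_jp_j\le1\Big\}.\tag{3}$$

**Definition 2.2** *The set $U$ is* polymatroidal *if $\Delta$ is submodular and*

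$$U+\mathbb R^n_+=\{\delta:\ \delta(S)\ge-\Delta(S)\ \text{ for all } S\subseteq N\}.\tag{4}$$

We will use Edmonds' theorem [12]: if $f$ is submodular, $f(\emptyset)=0$ and $p\ge0$, then $\max\{p'x: x(S)\le f(S)\ \forall S\}=\int_0^\infty f(S_u)\,du$.

**Lemma 2.3**

*(a) $U$ is polymatroidal if and only if $\kappa(U)=0$, that is, $L=\widehat L$ on $\mathbb R^n_+$.*

*(b) Let $H\subseteq N$. Suppose that for every $\pi\ge0$, every minimizer of $\pi'\delta$ over $U$ satisfies $\delta(A)=-\Delta(A)$, where $A=H\cap\operatorname{supp}\pi$. Then*

$$L(p)=L(p_{N\setminus H})+\widehat L(p_H)\quad\text{for all }p\ge0 .$$

**Proof:** (a) If $U$ is polymatroidal, Edmonds' theorem gives $L=\widehat L$. Conversely, if $L=\widehat L$, then

$$\Delta(S\cup S')+\Delta(S\cap S')=\widehat L(e_S+e_{S'})=L(e_S+e_{S'})\le\Delta(S)+\Delta(S'),$$

so $\Delta$ is submodular. By Edmonds' theorem, each linear function with nonnegative coefficients has the same minimum on the two sides of (4). Both sides are closed, convex and upward closed, so they coincide.

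(b) We use induction on the size of $A=H\cap\operatorname{supp}p$, the case $A=\emptyset$ being trivial. Let $t_0=\min_{j\in A}p_j$. For $0\le t<t_0$, the vector $\pi=p-te_A$ has the same support as $p$. A minimizer of $\pi'\delta$ therefore also minimizes $\delta(A)$, and

$$L(p)=L(p-te_A)+t\Delta(A).$$

By continuity this holds at $t=t_0$. We conclude by applying the induction hypothesis to $p-t_0e_A$, since $\widehat L(p_H)=\widehat L(p_H-t_0e_A)+t_0\Delta(A)$. □

### 2.3 The Robust Policy

We first choose the booking limits for given prices, and then choose the prices. For $p\in P$ let

$$D_p(S)=\min_{\delta\in U}\sum_{j\in S}d_j(p,\delta),\qquad y(u)=\min\{C,\,D_p(S_u)\}.$$

We protect $y(u)$ units for the items priced above $u$, by imposing

$$s(N\setminus S_u)\le C-y(u)\quad\text{for all }u\ge0.\tag{5}$$

There are at most $n+1$ distinct limits. The one with $S_u=\emptyset$ is the capacity constraint.

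**Lemma 2.4 (Booking limits)** *Under the limits (5), in every scenario and for every order of the requests, $s(S_u)\ge y(u)$ for all $u\ge0$. Hence the revenue is at least $\int_0^\infty y(u)\,du$.*

**Proof:** If no demand is refused, then $s(S_u)\ge D_p(S_u)\ge y(u)$. Otherwise, let $q$ be the highest price at which demand is refused. Some limit with index $u_0\ge q$ has been reached, so $s(N\setminus S_{u_0})=C-y(u_0)$ at the end of the horizon. No demand in $S_{u_0}$ is refused, so $s(S_{u_0})\ge y(u_0)$. Thus $s(N)\ge C$, and subtracting (5) gives $s(S_u)\ge y(u)$ for every $u$. □

The function $J$ need not be convex, and the feasible set in (1) depends on $\delta$, so the usual minimax theorem does not apply directly. We instead use a fixed-point argument in which bid prices clear the resources, in the manner of Arrow and Debreu [2].

**Lemma 2.5 (Equilibrium)** *For any $F$, there exist $\delta^*\in U$ and an optimal solution $(p^*,s^*)$ of Problem (1) at $\delta^*$ such that $\delta^*$ minimizes $(p^*)'\delta$ over $U$.*

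**Proof:** Fix $\Lambda>\max_jp_j^{\max}$. For $\lambda\in[0,\Lambda]^m$ put

$$w=F'\lambda,\qquad c_j=\min\{w_j,p_j^{\max}\},\qquad P(\lambda)=\{p\in P:p\ge c\}.$$

The set $P(\lambda)$ is a nonempty box that varies continuously with $\lambda$, and $(p_j-w_j)^+=p_j-c_j$ on it. For every $\delta\in U$,

$$\max_{p\in P}\sum_j(p_j-w_j)^+d_j(p,\delta)=\max_{p\in P(\lambda)}(p-c)'d(p,\delta).\tag{6}$$

To see this, replace each $p_j$ by $\max\{p_j,c_j\}$. An item whose price rises contributes zero to the left side both before and after the change, and the demand for the other items does not fall. The objective on the right side is concave in $p$ because $c\ge0$.

Given $(p,\delta,\alpha,\lambda)\in P\times U\times[0,1]^n\times[0,\Lambda]^m$, let $s_j=\alpha_jd_j(p,\delta)$. Map this point to the set of all $(\tilde p,\tilde\delta,\tilde\alpha,\tilde\lambda)$ such that:

- $\tilde p$ maximizes $(\tilde p-c)'d(\tilde p,\delta)$ over $P(\lambda)$;
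- $\tilde\delta$ minimizes $p'\tilde\delta$ over $U$;
- $\tilde\alpha$ maximizes $\tilde\alpha'(p^{\max}-w)$ over $[0,1]^n$;
- $\tilde\lambda$ minimizes $\tilde\lambda'(C-Fs)$ over $[0,\Lambda]^m$.

This correspondence has nonempty convex values, and it has a closed graph by Berge's maximum theorem. By Kakutani's theorem it has a fixed point $(p^*,\delta^*,\alpha^*,\lambda^*)$; see [6] for both results. Let $s^*$ and $w^*$ be the associated vectors.

If $(Fs^*)_i>C_i$, then $\lambda_i^*=\Lambda$. This forces $\alpha_j^*=0$ for all items using resource $i$, so $(Fs^*)_i=0$, a contradiction. Hence $Fs^*\le C$, and then $(\lambda^*)'(C-Fs^*)=0$.

If $p_j^*>w_j^*$, then $\alpha_j^*=1$. If $p_j^*<w_j^*$, then $p^*\in P(\lambda^*)$ implies $p_j^{\max}<w_j^*$, so $\alpha_j^*=0$. In all cases $(p_j^*-w_j^*)s_j^*=(p_j^*-w_j^*)^+d_j(p^*,\delta^*)$. By (6), every feasible solution $(p,s)$ of (1) at $\delta^*$ satisfies

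$$p's\le(\lambda^*)'C+\sum_j(p_j-w_j^*)^+d_j(p,\delta^*)\le(\lambda^*)'C+(p^*-w^*)'s^*=(p^*)'s^*.\tag{7}$$

Thus $(p^*,s^*)$ is optimal. □

**Theorem 2.6 (Robust policy)** *In every single-resource instance, the prices $p^*$ of Lemma 2.5 with the limits (5) earn at least $V^{\rm fore}-\gamma(p^*)$ in all scenarios. Consequently*

$$V^{\rm fore}-V^{\rm nest}\le\kappa(U)\,\big(\max_jp_j^*-\min_jp_j^*\big).$$

*If $U$ is polymatroidal, the four values in (2) are equal.*

**Proof:** Let $d^*=d(p^*,\delta^*)$, and define $S_u$ and $y$ at $p^*$. The quantity $d^*(S_u)-D_{p^*}(S_u)=\delta^*(S_u)+\Delta(S_u)$ is nonnegative, so

$$s^*(S_u)\le\min\{C,d^*(S_u)\}\le y(u)+\delta^*(S_u)+\Delta(S_u).\tag{8}$$

We integrate over $u$ and use $(p^*)'\delta^*=-L(p^*)$:

$$V^{\rm fore}\le J(\delta^*)=(p^*)'s^*\le\int_0^\infty y(u)\,du+\gamma(p^*).$$

Lemma 2.4 gives the first claim. The others follow from the homogeneity of $\gamma$ and Lemma 2.3(a). □

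**Remarks:**

1. No policy earns more than $J(\delta^*)$ in scenario $\delta^*$. For polymatroidal sets, randomization is therefore of no use either.

2. For polymatroidal sets, the common value $V$ can be found by convex optimization:
$$V=\min_{\lambda\ge0}\Big[\lambda C+\max_{p\in P}\int_\lambda^\infty D_p(S_u)\,du\Big].$$
Taking $p=p^*$ shows that the bracket is at least $\int y=V$. Since $L=\widehat L$, the integral equals $\min_\delta\sum_j(p_j-\lambda)^+d_j(p,\delta)$, so by (7) the bracket is at most $V$ at $\lambda^*$. The bracket is convex in $\lambda$ because $D_p(S_u)$ is nonincreasing in $u$. The argument for (6) reduces the inner problem to a concave maximization over $P(\lambda)$.

### 2.4 Theoretical Insights

We now show that polymatroidal sets are the only ones with this property, and that the constant $\kappa(U)$ is sharp.

#### 2.4.1 Preliminary results

Both results use one family of *test instances*, which will also serve in Section 4. Take $\pi\ge0$ with support $S$, a nonempty set $A\subseteq S$, and an item $k\in A$. There is one scarce resource, and the items of $S$ that use it are those of $A$. In the present section, $A=S$.

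Let $R\ge1$ bound $\|\delta\|_1$ on $U$, and let $M\ge2R/\pi_k$ be large.

- Each item $j\ne k$ has nominal demand $R$ and a fixed price, equal to $M+\pi_j$ if $j\in A$ and to $\pi_j$ otherwise.
- Item $k$ has price $M+\pi_k-z/M$ and nominal demand $M\pi_k+z$, where the seller chooses $z\in[-R,R]$.
- The capacity is $C=M\pi_k+(|A|-1)R$.

Demands are linear, there are no cross-price effects, and Assumption 2.1 holds. The single free price lets the seller adjust total demand at a marginal revenue of almost exactly $M$.

Let $r=d-s\ge0$ be the refused demand, $\sigma=\delta-r$ the *accepted shock*, and $\ell=C-s(A)\ge0$. Since $d(A)=C+z+\delta(A)$,

$$\sigma(A)=-z-\ell.\tag{9}$$

Put $\mu=\pi-(z/M)e_{\{k\}}$, so that $\mu\ge\pi/2$. The revenue is $M(C-\ell)+\mu'(d-r)$. Expanding $\mu'd$ gives

$$\text{revenue}=V_0+\pi'\delta-M\ell-\mu'r-\frac{z(z+\delta_k)}{M},\tag{10}$$

where $V_0=MC+M\pi_k^2+R\sum_{j\ne k}\pi_j$. Below, the constants in $O(\cdot)$ depend only on $\pi$, $R$ and $U$.

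**Lemma 2.7** *Consider a test instance with a sequential calendar.*

*(a) $V^{\rm fore}\ge V_0-L(\pi)-O(1/M)$. The same bound holds for $V^{\rm dyn}$ if $k$ is the last item of $S$. If $k$ is the first item of $N$, then $V^{\rm dyn}=V^{\rm stat}$.*

*(b) A static policy with worst-case revenue at least $V_0-\widehat L(\pi)-1$ satisfies, in every scenario,*

$$\sigma(A)=-z+O(1/M),\qquad\text{revenue}\le V_0+\pi'\sigma+O(1/M).$$

*(c) Suppose some minimizer $\delta^\pi$ of $\pi'\delta$ over $U$ has $\delta^\pi(A)>-\Delta(A)$. Then there is $\varepsilon>0$ such that $V^{\rm stat}\le V_0-L(\pi)-\varepsilon$ for all large $M$.*

**Proof:** (a) A clairvoyant seller sets $z=-\delta(A)$ and serves exactly the demand of $S$. Then $\ell=0$ and $\mu'r=0$, and (10) gives the bound.

Suppose $k$ is last in $S$. The dynamic seller serves all demand of $S\setminus\{k\}$ and none outside $S$. Before pricing $k$, she selects a scenario $\tilde\delta\in U$ whose $k$-th coordinate is smallest among those that agree with her observations. She sets $z=-\tilde\delta(A)$ and sells $M\pi_k+z+\tilde\delta_k$ units of $k$. This quantity lies in $[0,d_k]$ and makes $s(A)=C$. She therefore earns what the clairvoyant policy above earns at $\tilde\delta$.

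If $k$ is first, the only free price is set before any observation, so $V^{\rm dyn}=V^{\rm stat}$.

(b) By (10), $M\ell+\mu'r=O(1)$ in every scenario. Hence $\ell=O(1/M)$ and $r_k=O(1)$, so $\mu'r=\pi'r+O(1/M)$. Both claims follow from (9) and (10).

(c) Let $\eta=\delta^\pi(A)+\Delta(A)>0$, and consider a policy as in (b). In a scenario with $\delta(A)=-\Delta(A)$, the inequality $\sigma\le\delta$ gives $-z\le-\Delta(A)+O(1/M)$. The same $z$ is used in scenario $\delta^\pi$, where therefore

$$r(A)=\delta^\pi(A)-\sigma(A)\ge\eta-O(1/M).$$

The revenue in that scenario is at most $V_0-L(\pi)-\eta\min_{j\in A}\pi_j+O(1/M)$. Every static policy not covered by (b) has worst-case revenue below $V_0-\widehat L(\pi)-1\le V_0-L(\pi)-1$. □

#### 2.4.2 When re-pricing is worthless

**Theorem 2.8 (Characterization)** *Consider one resource and any fixed sequential calendar. The following are equivalent:*

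*(a) $U$ is polymatroidal;*

*(b) $V^{\rm nest}=V^{\rm fore}$ in every instance with this calendar;*

*(c) $V^{\rm stat}=V^{\rm dyn}$ in every instance with this calendar.*

*If (a) fails, then (c) fails in an instance with linear demands, no cross-price effects and a single free price.*

**Proof:** Theorem 2.6 gives (a)⇒(b), and (2) gives (b)⇒(c).

Suppose (a) fails. By Lemma 2.3 with $H=N$, there are $\pi\ge0$ with support $S$ and a minimizer $\delta^\pi$ of $\pi'\delta$ such that $\delta^\pi(S)>-\Delta(S)$. Take the test instance with $A=S$ and $k$ the last item of $S$. Parts (a) and (c) of Lemma 2.7 give $V^{\rm stat}<V^{\rm dyn}$ for large $M$. □

#### 2.4.3 The exact value of re-pricing

Call $\delta^0\in U$ a *neutral scenario* if $\delta_S+\delta^0_{N\setminus S}\in U$ for all $\delta\in U$ and all $S\subseteq N$. Observing the neutral values rules out nothing about the remaining items. If $U$ is invariant under changing the sign of any coordinate, then $0$ is neutral by convexity.

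**Theorem 2.9 (Value of re-pricing and of foresight)** *Suppose $U$ has a neutral scenario. Over all single-resource instances with price range at most $1$, the calendar being part of the instance,*

$$\sup\,(V^{\rm dyn}-V^{\rm stat})=\sup\,(V^{\rm fore}-V^{\rm dyn})=\sup\,(V^{\rm fore}-V^{\rm nest})=\kappa(U).$$

**Proof:** By Theorem 2.6 and (2), each supremum is at most $\kappa(U)$. By continuity of $\gamma$, it remains to show that the first two are at least $\gamma(\pi)$ for every strictly positive $\pi$ with $\max_j\pi_j-\min_j\pi_j<1$.

Number the items so that $\pi_1\le\dots\le\pi_n$, and offer them one per period in this order. Take the test instance with $A=S=N$ and any $k$. Its price range is at most $1$ for large $M$.

Consider a static policy as in Lemma 2.7(b). Let $T_j=\{j,\dots,n\}$. By neutrality, there is a scenario $\delta^j$ that agrees with $\delta^0$ before item $j$ and has $\delta^j(T_j)=-\Delta(T_j)$. Let $\sigma^j$ and $\sigma^0$ be the accepted shocks in these two scenarios.

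The policy cannot distinguish the two scenarios before item $j$, so $\sigma_i^j=\sigma_i^0$ for $i<j$. Both vectors have total $-z+O(1/M)$. Therefore

$$\sigma^0(T_j)=\sigma^j(T_j)+O(1/M)\le-\Delta(T_j)+O(1/M),\qquad j=1,\dots,n.$$

With $\pi_0=0$, it follows that

$$\pi'\sigma^0=\sum_{j=1}^n(\pi_j-\pi_{j-1})\,\sigma^0(T_j)\le-\widehat L(\pi)+O(1/M).$$

The revenue in scenario $\delta^0$ is thus at most $V_0-\widehat L(\pi)+O(1/M)$. The remaining static policies have worst-case revenue below $V_0-\widehat L(\pi)-1$, so

$$V^{\rm stat}\le V_0-\widehat L(\pi)+O(1/M).$$

We now apply Lemma 2.7(a). With $k=n$ we obtain $V^{\rm dyn}-V^{\rm stat}\ge\gamma(\pi)-O(1/M)$. With $k=1$ we obtain $V^{\rm fore}-V^{\rm dyn}\ge\gamma(\pi)-O(1/M)$. Letting $M\to\infty$ completes the proof. □

**Remarks:**

1. The proof explains why the Choquet integral appears. A seller who must sell out and cannot revise prices has to prepare, at every date, for the largest shortfall still possible. Along the neutral path she pays for all these shortfalls, even when no scenario contains them all.

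2. For any $U$, let $\overline\delta$ be a componentwise upper bound on $U$. The set $(U+\mathbb R^n_+)\cap\{\delta\le\overline\delta\}$ has the same $\kappa$, and $\overline\delta$ is neutral for it. Hence no bound on the loss per unit of price range that depends only on $U+\mathbb R^n_+$ can improve on $\kappa(U)$.

### 2.5 Examples

#### 2.5.1 Budgets on resource consumption

Consider a bounded set $U=\{\delta:|\delta(S)|\le g(S),\ S\in\mathcal F\}$ with $g\ge0$. Suppose that whenever $S,S'\in\mathcal F$ intersect and neither contains the other, their union, intersection and two differences belong to $\mathcal F$, and

$$g(S)+g(S')\ge\max\{g(S\cup S')+g(S\cap S'),\ g(S\setminus S')+g(S'\setminus S)\}.$$

Frank and Tardos [13] show that such a set is a generalized polymatroid. The greedy algorithm for generalized polymatroids then gives $L=\widehat L$, so $U$ is polymatroidal. Two cases are of practical interest:

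- arbitrary budgets on a laminar family, such as days, weeks and the whole season;
- budgets $g(I)=\Omega\sqrt{v(I)}$ on every time window $I$, where $v_j$ are variances, in the spirit of the central-limit sets of [4].

Thiele's set is of the first kind:

$$U=\{\delta:\ |\delta_t|\le\widehat\delta_t\ \ \forall t,\ \ |\delta(N)|\le\Delta_0\},\qquad0\le\Delta_0\le\widehat\delta(N).\tag{11}$$

For a single product, her robust formulation [24, Theorem 2.2], with reference price $x$, is

$$Z=\max_{p\in P,\ x}\Big\{\sum_tp_t\overline d_t(p_t)-\Delta_0x-\sum_t\widehat\delta_t|p_t-x|\ :\ \sum_t\overline d_t(p_t)\le C+\Delta_0\Big\}.\tag{12}$$

**Corollary 2.10 (Closed-loop optimality of the reference-price formulation)** *Let $U$ be given by (11), and let each $\overline d_t$ be a strictly decreasing function of $p_t$ alone. If (12) has an optimal solution with $p_t^*<p_t^{\max}$ for all $t$, then all four values in (2) equal $Z$. They are attained by $p^*$ with the limits (5).*

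**Proof:** Let $B=\{\delta\in U:\delta(N)=-\Delta_0\}$. Every point of $U$ dominates a point of $B$. By linear programming duality, for $p\ge0$,

$$L(p)=\max_{\delta\in B}\,(-p'\delta)=\min_x\Big[\Delta_0x+\sum_t\widehat\delta_t|p_t-x|\Big].$$

The constraint in (12) gives $D_{p^*}(S_u)\le D_{p^*}(N)\le C$. Lemma 2.4 therefore guarantees the revenue $(p^*)'\overline d(p^*)-\widehat L(p^*)$, which equals $Z$ because $\widehat L=L$.

It remains to show that $V^{\rm fore}\le Z$. The point $p^{\max}$ satisfies the capacity constraint in (12) strictly. Hence there is a multiplier $\lambda\ge0$ such that $p^*$ maximizes

$$\lambda C+\min_{\delta\in B}\sum_t(p_t-\lambda)\,d_t(p,\delta)$$

over $P$, with value $Z$. By the minimax theorem, there is $\delta^*\in B$ such that $(p^*,\delta^*)$ is a saddle point. In particular, $p_t^*$ maximizes $(p_t-\lambda)d_t(p,\delta^*)$ for each $t$.

Since demand is strictly decreasing and $p_t^*<p_t^{\max}$, we have $d_t(p^*,\delta^*)>0$. If $p_t^*<\lambda$, a small price increase would improve this term. Thus $p_t^*\ge\lambda$, and each maximum is nonnegative. It follows that

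$$J(\delta^*)\le\lambda C+\max_{p\in P}\sum_t(p_t-\lambda)^+d_t(p,\delta^*)=Z.\qquad\square$$

#### 2.5.2 Ellipsoids and budgets of uncertainty

**Corollary 2.11 (Formula for $\kappa$)** *Let $\delta^\circ$ minimize $\delta(N)$ over $U$. Then*

$$\kappa(U)\le\max_{S\subseteq N}\,[\Delta(S)+\delta^\circ(S)],$$

*with equality if the minimizer is unique.*

**Proof:** We have $\gamma(p)\le\int_0^\infty[\Delta(S_u)+\delta^\circ(S_u)]\,du$, and the integrand vanishes outside $[\min_jp_j,\max_jp_j)$. This proves the inequality.

For the converse, let $p=Me+e_S$ and let $\delta^M$ minimize $p'\delta$. Then

$$\gamma(p)=M[\Delta(N)+\delta^M(N)]+\Delta(S)+\delta^M(S)\ge\Delta(S)+\delta^M(S).$$

As $M\to\infty$, every limit point of $\delta^M$ minimizes $\delta(N)$. Under uniqueness, $\delta^M\to\delta^\circ$. □

The next two sets have $0$ as a neutral scenario, so Theorem 2.9 applies to them.

*Ellipsoids.* Let $U=\{\delta:\sum_j\delta_j^2/v_j\le\Omega^2\}$. Then $\Delta(S)=\Omega\sqrt{v(S)}$ and $\delta^\circ=-\Omega v/\sqrt{v(N)}$, so

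$$\kappa(U)=\Delta(N)\,\max_S\left(\sqrt{\frac{v(S)}{v(N)}}-\frac{v(S)}{v(N)}\right)\le\frac{\Delta(N)}4 .$$

Equality holds when some set of items carries a quarter of the total variance.

*Bertsimas–Sim sets.* Let $U=\{\delta:|\delta_j|\le\widehat\delta_j,\ \sum_j|\delta_j|/\widehat\delta_j\le\Gamma\}$, with $\widehat\delta_1\ge\dots\ge\widehat\delta_n>0$ and an integer $1\le\Gamma<n$. Here $\Delta(S)$ is the sum of the $\min\{\Gamma,|S|\}$ largest $\widehat\delta_j$ in $S$.

If all $\widehat\delta_j$ are equal, then $L(p)$ and $\widehat L(p)$ both equal $\widehat\delta_1$ times the sum of the $\Gamma$ highest prices, so $\kappa(U)=0$. If $\widehat\delta_\Gamma>\widehat\delta_{\Gamma+1}$, then $\delta^\circ=-\widehat\delta_{\{1,\dots,\Gamma\}}$ is unique and

$$\kappa(U)=\widehat\delta_{\Gamma+1}+\dots+\widehat\delta_{\min\{2\Gamma,n\}}.$$

Budgeting the *number* of deviations can therefore make re-pricing valuable. With one resource, budgeting the *resource they consume* as in (11) never does.

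## 3 Single-Resource Pricing With Multiplicative Uncertainty

We now let $d_j=\theta_j\,\overline d_j(p_j)$, where $\theta$ belongs to a nonempty compact convex set $\Theta\subset(0,\infty)^n$ that does not depend on the prices. Each $\overline d_j$ is nonnegative, continuous and convex, and $p_j\overline d_j(p_j)$ is concave. The four values in (2) are defined as before. Lemma 2.4 remains valid with $D_p$ defined by minimizing over $\Theta$, since its proof does not use additivity.

**Theorem 3.1 (Multiplicative shocks)** *Consider one resource and any fixed sequential calendar. The following are equivalent:*

*(a) $\Theta$ has a componentwise least element;*

*(b) $V^{\rm nest}=V^{\rm fore}$ in every instance with this calendar;*

*(c) $V^{\rm stat}=V^{\rm dyn}$ in every instance with this calendar.*

**Proof:** Under (a), let $(p^*,s^*)$ solve the deterministic problem at the least element. That scenario attains every $D_{p^*}(S_u)$, so $s^*(S_u)\le y(u)$, and Lemma 2.4 gives (b). By (2), (b) implies (c).

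Suppose (a) fails. Number the items in calendar order, and let $k\ge2$ be the smallest index such that no scenario minimizes $\theta_1,\dots,\theta_k$ simultaneously. Let $q(\theta)=\sum_{j<k}\theta_j$, with minimum $q_0$ and maximum $q_1$ over $\Theta$, and let $a=\min_\Theta\theta_k$. A minimizer of $q$ minimizes each of $\theta_1,\dots,\theta_{k-1}$, so it does not minimize $\theta_k$. By compactness,

$$\eta=\min_{\theta\in\Theta}\Big[q(\theta)-\frac1{\theta_k}\Big]-\Big[q_0-\frac1a\Big]>0.$$

For large $M$, give each item $j<k$ the fixed price $M^2$ and the nominal demand $M^{-2}$. Give each item $j>k$ price and demand zero. Item $k$ has price $M-z$ and nominal demand $z$, with $z\in[0,M]$. The capacity is $C=1+q_1/M^2$. Put $W=M+q_0-1/a$.

A dynamic seller serves all demand before item $k$. She then selects a scenario $\tilde\theta$ with the smallest $k$-th coordinate among those consistent with her observations, sets $z=1/\tilde\theta_k$, and sells one unit. She earns $q(\tilde\theta)+M-1/\tilde\theta_k\ge W+\eta$.

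A static seller fixes $z$ in advance.

- If $z\ge1/a-\eta/2$, then in a scenario minimizing $q$ she earns at most $q_0+(M-z)C\le W+\eta/2+q_1/M$.
- Otherwise, in a scenario with $\theta_k=a$ she earns at most $q_1+Maz\le q_1+M(1-a\eta/2)$.

For large $M$ both bounds are below $W+3\eta/4$, so (c) fails. □

**Remark:** The multiplicative model of [24] uses an uncertainty set that depends on the prices. Theorem 3.1 does not cover that model.

## 4 Multi-Product, Multi-Resource Pricing

### 4.1 The Characterization

We return to additive shocks and allow any matrix $F\in\{0,1\}^{m\times n}$ with no zero column. Let $N_i$ be the set of items that use resource $i$. An *itinerary* is a maximal set $K$ of items with the same column $F_K$.

The policies counted in $V^{\rm nest}$ now allot $C_K$ units to each itinerary, with $\sum_KF_KC_K\le C$, and use nested booking limits within each allotment.

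**Theorem 4.1 (Networks)** *Fix $F$ and $U$, and let the calendar be part of the instance. The following are equivalent:*

*(a) $U$ is polymatroidal and $\Delta(S)=\sum_K\Delta(S\cap K)$ for all $S\subseteq N$;*

*(b) $V^{\rm nest}=V^{\rm fore}$ in every instance;*

*(c) $V^{\rm stat}=V^{\rm dyn}$ in every instance;*

*(d) $V^{\rm dyn}=V^{\rm fore}$ in every instance.*

**Proof:** Assume (a). Take $(p^*,s^*,\delta^*)$ from Lemma 2.5 and set $C_K=s^*(K)$. These allotments are feasible because $Fs^*\le C$. Let $y_K(u)=\min\{C_K,D_{p^*}(S_u\cap K)\}$. Applied within each itinerary, Lemma 2.4 guarantees the revenue $\sum_K\int_0^\infty y_K(u)\,du$. As in (8),

$$s^*(S_u\cap K)\le y_K(u)+\delta^*(S_u\cap K)+\Delta(S_u\cap K).$$

Summing over $K$, using the additivity of the budgets and integrating gives

$$V^{\rm fore}\le(p^*)'s^*\le V^{\rm nest}+\gamma(p^*)=V^{\rm nest}.$$

This proves (b), which implies (c) and (d) by (2).

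Now assume (c) or (d). We claim that the hypothesis of Lemma 2.3(b) holds with $H=N_i$ for every resource $i$. If not, there are $\pi\ge0$ and a minimizer $\delta^\pi$ of $\pi'\delta$ with $\delta^\pi(A)>-\Delta(A)$, where $A=N_i\cap\operatorname{supp}\pi$. Take the test instance in which resource $i$ is scarce and the other capacities are too large to bind, with any $k\in A$. By Lemma 2.7, for large $M$, a sequential calendar with $k$ last violates (c), and one with $k$ first violates (d). This proves the claim.

Lemma 2.3(b) now gives $L(p)=L(p_{N\setminus N_i})+\widehat L(p_{N_i})$ for all $p\ge0$ and all $i$. In particular $L=\widehat L$ on vectors supported in $N_i$, so

$$L(p)=L(p_{N\setminus N_i})+L(p_{N_i}).$$

We split $p$ along $N_1,\dots,N_m$ in turn. Since each itinerary lies in some $N_i$, we obtain

$$L(p)=\sum_KL(p_K)=\sum_K\widehat L(p_K).$$

Taking $p=e_S$ gives $\Delta(S)=\sum_K\Delta(S\cap K)$. Integrating this identity over the sets $S_u$ gives $\widehat L(p)=\sum_K\widehat L(p_K)=L(p)$. By Lemma 2.3(a), $U$ is polymatroidal. □

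### 4.2 Budgets on Each Resource

The multi-resource set of [24] is $U=\{\delta:|\delta|\le\widehat\delta,\ |F\delta|\le b\}$, where $b$ contains one budget per resource.

**Corollary 4.2** *This set satisfies the conditions of Theorem 4.1 for all $\widehat\delta\ge0$ and $b\ge0$ if and only if no two distinct itineraries share a resource.*

**Proof:** If no resource is shared, then $U$ is a product over the itineraries of sets of the form (11). Thus $L(p)=\sum_K\widehat L(p_K)$, and condition (a) follows as at the end of the preceding proof.

Otherwise, take items $j$ and $j'$ in different itineraries that share a resource. Let $\widehat\delta=e_{\{j,j'\}}$ and set every budget to $1$. Then $\Delta(\{j\})=\Delta(\{j'\})=\Delta(\{j,j'\})=1$, so the budgets are not additive. □

Thiele [24, Section 4.2.3] found that her single-resource argument breaks down with several resources. Corollary 4.2 shows that open-loop optimality is lost as well. Once two itineraries overlap, there are resource budgets and instances in which every fixed price path is strictly suboptimal, whatever admission control accompanies it. Placing the budgets on itineraries restores optimality in every network.

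## 5 Conclusions

For one resource, additive shocks and one price per period, the convex uncertainty sets that never require re-pricing are exactly the polymatroidal ones. For these sets, fixed prices and nested booking limits attain the worst-case revenue of a clairvoyant seller. For sets with a neutral scenario, the gap between the worst-case loss and its Choquet integral gives the exact supremum of the value of re-pricing. These results give a structural reason to budget resource consumption, and they identify where that reason ceases to apply.

The lower bounds concern absolute revenue, and they use instances with tight price bounds and a high price level. They do not show that re-pricing gains a large fraction of revenue in typical instances. We have not determined the exact value of re-pricing in networks, for a prescribed calendar, or for price-dependent uncertainty sets.
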